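\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bI}{\mathbf{I}}

\title{Softmax Attention Needs Exponential Width to Enter the Kernel Regime on All Contexts, and Its Influence Scores Can Be Forged Until It Does}
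\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of influence scores for wide networks rests on the neural tangent kernel (NTK), yet an audit must handle inputs chosen with knowledge of the model. This paper determines how wide a softmax attention layer must be for its NTK limit to hold on such inputs. Let tokens come from any subset of the unit ball with Gaussian width $\gamma$, and let contexts have length at most $T$. At the standard temperature, the number of heads needed for uniform convergence is $\Theta(\gamma^2T)$ when $T\le e^{0.99\gamma}$, and it saturates at $e^{\gamma+O(\log\gamma)}$. For unit tokens in $\R^d$ these thresholds are $\Theta(dT)$ and $e^{\sqrt d+O(\log d)}$. Linearized attention needs only $O(d^2)$ heads at every length. A phase transition in influence malleability is then established, with influence defined by actual retraining. On long contexts it occurs at $e^{(\varepsilon+o(1))\sqrt d}$ heads, where $\varepsilon$ bounds the perturbation of each token. Above this width, no perturbation changes an influence score by more than $O(\varepsilon)$. Below it, an explicit perturbation sets the leave-one-out effects of a fixed number of training examples to any prescribed values. For nondegenerate data, perturbing the test input alone suffices. Training remains lazy on both sides, so the forged scores are confirmed by retraining.
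\end{abstract}

% ==============================================================================
\section{Introduction}
\label{sec:intro}

Influence methods credit a prediction to individual training examples \citep{koh2017,park2023}. For wide networks they are analyzed through the NTK \citep{jacot2018,zhang2022}. Minoza, Medina and Iba\~nez \citep{minoza2026} asked whether attention ever reaches its NTK limit, and whether its influence scores can be exploited if it does not. For parameter-free linearized attention followed by a ReLU layer, they derived a width of order $\kappa^6n\log n$, where $\kappa$ is the condition number of the $n$ data points. They also measured how often adversarial perturbations reverse an influence score, a property they named \emph{influence malleability}. Their width comes from a concentration inequality and is a sufficient condition. Their appendix leaves both a lower bound and the softmax case open.

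If the inputs are independent of the weights, there is no barrier to approximating kernel entries. The NTK of a softmax layer with $H$ heads is then an average of independent terms, with error $O(H^{-1/2})$ in every dimension and at every context length. An adversarial perturbation, however, is computed from the weights. A guarantee for an audit must hold on all admissible inputs simultaneously. \textbf{Central question.} \emph{At what width does softmax attention match its kernel limit on every input, and how much control does an adversary have over influence before that width is reached?}

Both answers come from one mechanism. A unit token aligned with the key direction of a head has a logit of order $\sqrt d$ in that head, and of order one in a typical other head. After exponentiation it outweighs about $e^{\sqrt d}$ ordinary tokens in its own head and goes unnoticed elsewhere. A context with one such token per head therefore controls the heads separately, which defeats averaging over heads. The upper bound of this paper shows that no other use of the context does essentially better. Table~\ref{tab:thresholds} lists the resulting thresholds.

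\begin{table}[t]
\caption{Heads needed for constant uniform NTK error at the standard temperature (Theorem~\ref{thm:threshold} and Proposition~\ref{prop:linear}). The softmax entries are both necessary and sufficient.}
\label{tab:thresholds}
\centering\small
\begin{tabular}{lccc}
\toprule
\textbf{Token set} & \textbf{Softmax, $T\le e^{0.99\gamma}$} & \textbf{Softmax, all lengths} & \textbf{Linearized, all lengths}\\
\midrule
Gaussian width $\gamma$ & $\Theta(\gamma^2T)$ & $e^{\gamma+O(\log\gamma)}$ & $O(\gamma^4)$\\
Unit sphere of $\R^d$ & $\Theta(dT)$ & $e^{\sqrt d+O(\log d)}$ & $O(d^2)$\\
$k$ orthonormal words & $\Theta(T\log k)$ & $e^{(1+o(1))\sqrt{2\log k}}$ & $O(\log^2k)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}

\begin{itemize}
\item \emph{The width threshold of softmax attention}: Theorem~\ref{thm:threshold} gives upper and lower bounds for every token set, with all weights trainable. They match up to constants for $T\le e^{0.99\gamma}$, and up to a factor $O(\gamma^2)$ at all lengths.

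\item \emph{Gradient forgery}: Theorem~\ref{thm:forge} gives a closed-form perturbation that adds any bounded combination of other inputs' query--key gradients to the gradient of a given input. The head outputs are almost unchanged.

\item \emph{A phase transition in malleability}: Theorem~\ref{thm:transition} shows that retraining influence is arbitrary below a critical width and stable above it. On long contexts the constant in the exponent of this width is exact.
\end{itemize}

% ==============================================================================
\section{Related Work}
\label{sec:related}

\textbf{Kernel Limits of Attention.} Hron et al.\ \citep{hron2020} derive the limit of infinitely many heads, and Sakai et al.\ \citep{sakai2025} find a non-Gaussian limit when the number of heads is fixed. Agazzi et al.\ \citep{agazzi2026} give quantitative limits for tensor programs at fixed inputs. Fu et al.\ \citep{fu2023} bound the number of random ReLU attention heads needed for approximation, independently of context length. The closest positive result is that of Arda, Cayci and Eryilmaz \citep{arda2026}, who obtain length-independent kernel-regime guarantees for softmax heads on a fixed training set. The present results show that once inputs may depend on the weights, a length-independent approximation of the kernel costs $e^{\sqrt d+O(\log d)}$ heads.

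\textbf{Uniform Approximation.} Random Fourier features approximate their kernel on a whole ball with a number of features nearly linear in $d$ \citep{rahimi2007}. Generalization bounds for attention depend weakly or not at all on length \citep{edelman2022,trauger2024}. Those bounds take a supremum over weights for random data, whereas the supremum here is over data for random weights. The proof borrows the separation of a few large terms from the bulk that is standard in covariance estimation \citep{adamczak2010}.

\textbf{Sensitivity of Attention.} Castin et al.\ \citep{castin2024} study how the Lipschitz constant of attention grows with length. Bombari and Mondelli \citep{bombari2024} prove that one modified token can attract the attention of a single random head when $d$ exceeds $T$ by a polylogarithmic factor. The idea of capturing a head with a token is theirs. The new questions are how many heads one context can capture, and whether capture can rewrite gradients while preserving outputs.

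\textbf{Manipulating Attribution.} Ghorbani et al.\ \citep{ghorbani2019} observed that small changes to a test image reorder its influential examples. Later attacks alter the model \citep{yadav2024}, the contributed data \citep{wang2024,do2025}, or the parameterization \citep{kim2026}. Geiping et al.\ \citep{geiping2021} poison data by numerically matching a target gradient. Here the matching is proved possible in closed form, the attacked quantity is the outcome of retraining, and a converse locates the width at which every attack fails.

% ==============================================================================
\section{Methodology}
\label{sec:method}

\subsection{Softmax Attention Architecture}

The Gaussian width of a set $S$ is $\mathrm{gw}(S)=\E\sup_{s\in S}\langle\zeta,s\rangle$, with $\zeta$ standard Gaussian. Tokens lie in a compact subset $\cX$ of the unit ball of $\R^d$, and $\gamma=\mathrm{gw}(\cX)$. Queries lie in a nonempty compact set $\cQ$ of unit vectors with $\mathrm{gw}(\cQ)\le\gamma$. Examples are a single class token, and $\cQ=\cX$ for unit tokens. An \emph{input} is $z=(q;x_1,\dots,x_t)$ with $q\in\cQ$ and $x_j\in\cX$. For $1\le T\le\infty$, the set of inputs of finite length $t\le T$ is $\cZ_T$.

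\begin{definition}[Softmax Attention Layer]
\label{def:layer}
Fix $\beta>0$. Head $h$ has parameters $W_h\in\R^{d\times d}$, $v_h\in\R^d$ and $o_h\in\R$. With $w_h=W_hq$, it computes
\[
\pi_{hj}=\frac{e^{\beta w_h\cdot x_j}}{\sum_{l}e^{\beta w_h\cdot x_l}},\qquad
a_h(z)=\sum_j\pi_{hj}x_j,\qquad F_h(z)=v_h\cdot a_h(z).
\]
The output $f(z;\theta)$ is $H^{-1/2}\sum_{h\le H}o_hF_h(z)$ minus its value at the initialization $\theta_0$. Initially the entries of $W_h$ and $v_h$ are independent $\mathcal N(0,1)$, and $o_h=\pm1$. All parameters are trained unless stated otherwise.
\end{definition}

This is the layer of \citep{arda2026} with identity activation. The choice $\beta=1$ gives unit tokens the unit-variance logits of scaled dot-product attention. From here on, head quantities are evaluated at $\theta_0$. Put
\[
g_h(z)=\nabla_{w_h}F_h=\beta\Big(\sum_j\pi_{hj}(v_h\cdot x_j)x_j-F_ha_h\Big),\qquad
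\Phi_h(z)=\big(F_h,\;a_h,\;g_hq^\top\big).
\]
Up to signs and the factor $H^{-1/2}$, the three parts of $\Phi_h$ are the gradients of $f$ in $o_h$, $v_h$ and $W_h$.

\begin{definition}[Uniform NTK Distance]
The empirical NTK, its limit and their uniform distance are
\[
K_H(z,z')=\frac1H\sum_{h}\langle\Phi_h(z),\Phi_h(z')\rangle,\qquad K_\infty=\E K_H,\qquad
\Delta_H(T)=\sup_{z,z'\in\cZ_T}|K_H(z,z')-K_\infty(z,z')|.
\]
\end{definition}

\subsection{Influence Malleability}

\begin{definition}[Retraining Influence]
\label{def:influence}
Given inputs $z_1,\dots,z_n$, labels $y\in\{\pm1\}^n$ and $\lambda>0$, let
\[
\mathcal L(\theta)=\tfrac12\sum_{i}(f(z_i;\theta)-y_i)^2+\tfrac\lambda2\|\theta-\theta_0\|^2.
\]
A \emph{trained parameter} is any stationary point with $\mathcal L(\theta)\le\mathcal L(\theta_0)$. Let $\hat f$ be a trained network, and let $\hat f^{\setminus i}$ be one trained without example $i$. For a test pair $(z_0,y_0)$ with $y_0=\pm1$, the \emph{leave-one-out effect} and the \emph{influence} of example $i$ are
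\[
D_i=\hat f(z_0)-\hat f^{\setminus i}(z_0),\qquad
I_i=\tfrac12\big[(\hat f^{\setminus i}(z_0)-y_0)^2-(\hat f(z_0)-y_0)^2\big].
\]
\end{definition}

Trained parameters include global minimizers and limit points of gradient flow from $\theta_0$. Every result below holds for all choices of them. An \emph{$\varepsilon$-perturbation} of an input moves each token by at most $\varepsilon$ in Euclidean norm and keeps the query and the label. The flip rate of \citep{minoza2026} is the fraction of the most influential examples whose $I_i$ changes sign when training inputs are perturbed.

% ==============================================================================
\section{Theoretical Analysis}
\label{sec:theory}

The argument runs from captured heads to forged gradients, and from there to arbitrary influence. Each statement is followed by an outline, and the complete proofs are in the appendices.

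\begin{theorem}[Width Threshold of Softmax Attention]
\label{thm:threshold}
Fix $\beta>0$ and $\rho\in(0,1)$. There are $c,C>0$, depending only on $\beta$ and $\rho$, such that for $\gamma\ge C$ and $1\le T\le\infty$ each of the following holds with probability at least $1-\rho$.
\begin{enumerate}
\item[(i)] If $0<\delta\le1$ and $H\ge C\delta^{-3}\min\{\gamma^2T,\ \gamma^3e^{\beta\gamma}\}$, then $\Delta_H(T)\le\delta$.
\item[(ii)] If $H\le c\,\gamma\min\{T,e^{\beta\gamma}\}$, then $\Delta_H(T)>1$. When $T\le e^{0.99\beta\gamma}$, the same holds for every $H\le c\,\gamma^2T$.
\end{enumerate}
\end{theorem}

\emph{Proof outline.} After logits and values are clipped, the kernel is a rational function of eight averages over pairs of tokens. Averaging does not increase Rademacher complexity, so the clipped kernel converges at a rate free of $T$. The clipping error is bounded token by token. Each token is extreme in only a few heads, and softmax raises its weight there by a factor of at most about $\min\{T,e^{\beta\gamma}\}$. Part (ii) follows from the next result. See Appendices~\ref{app:lower} and~\ref{app:upper}.

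\begin{proposition}[Head Capture]
\label{prop:capture}
Let $A=1+\sqrt{2\log(6/\rho)}+\beta/2+\beta^{-1}\log(12/\rho)$. Let $N\le H$ be a positive integer with $A+\beta^{-1}\log N\le\gamma$. With probability at least $1-\rho$, some input $z$ of length $N$ satisfies
\[
K_H(z,z)\ \ge\ \frac{N}{8H}\Big(\sqrt{\gamma^2-(A+\beta^{-1}\log N)^2}-A\Big)_+^2 .
\]
In contrast, $K_\infty(z,z)\le2+\beta^2$ for every input.
\end{proposition}

\emph{Proof outline.} Token $h$ is aligned with a combination of $w_h$ and $v_h$. See Appendix~\ref{app:lower}.

\begin{remark}[Practical Width]
Take unit tokens with $d=12{,}288$, $T=10^5$, $\beta=1$ and $\rho=0.1$. Proposition~\ref{prop:capture} gives $K_H(z,z)\ge1200\min\{1,10^5/H\}$, while the limit is at most $3$. For each $H\le10^7$, the limit is thus wrong by a factor of at least four on some input, with probability at least $0.9$.
\end{remark}

\begin{proposition}[Linearized Attention Has No Length Barrier]
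\label{prop:linear}
Replace $\pi_{hj}$ in Definition~\ref{def:layer} by $\beta(w_h\cdot x_j)/t$, and define the NTK from the gradients of the resulting layer. Then $\Delta_H(\infty)=\Delta_H(1)$. If $\gamma\ge1$, $0<\delta\le1$ and $H\ge C(\beta,\rho)\delta^{-3}\gamma^4$, then $\Delta_H(\infty)\le\delta$ with probability at least $1-\rho$.
\end{proposition}

\emph{Proof outline.} The features are averages of single-token features. See Appendix~\ref{app:linear}.

Convergence of the kernel is a different matter from lazy training \citep{chizat2019}, which sets in at polynomial width.

\begin{proposition}[Uniformly Lazy Training]
\label{prop:lazy}
Let $\gamma\ge1$. With probability at least $1-\rho$, for all $z_0,\dots,z_n\in\cZ_\infty$ and all labels, every trained softmax network satisfies
\[
\big|\hat f(z_0)-k^\top(\bK+\lambda\bI)^{-1}y\big|\le C(\beta,\rho,n,\lambda)\,\frac{\gamma^2+\log H}{\sqrt H},
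\]
where $\bK_{ij}=K_H(z_i,z_j)$ and $k_i=K_H(z_0,z_i)$ for $1\le i,j\le n$.
\end{proposition}

\emph{Proof outline.} The Hessian is block diagonal over heads and small, as in \citep{liu2020,arda2026}. See Appendix~\ref{app:lazy}.

Between these two widths the network is a kernel machine, and the next theorem lets the adversary choose its kernel.

\begin{theorem}[Gradient Forgery]
\label{thm:forge}
For $\beta>0$, $\delta\in(0,1)$ and $B\ge1$ there is $C$ with the following property. Let $\varepsilon\in(0,1)$, and let $z$ be a fixed input with $T$ tokens of norm at most $1-\varepsilon$. Let $u_h=\sum_lc_l\,g_h(z^{(l)})$, where $\sum_l|c_l|\le B$ and the $z^{(l)}$ are fixed inputs with the same query as $z$ and tokens in the unit ball. Suppose
\begin{equation}
\label{eq:forgecond}
\log H\le(1-\delta)\beta\varepsilon\sqrt d,\qquad T\ge CH/\varepsilon^2,\qquad \varepsilon^2\sqrt d\ge C,\qquad \log T\le\varepsilon^2d/C.
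\end{equation}
Then an explicit $\varepsilon$-perturbation $z'$, which depends on $\theta_0$ and changes at most $\delta T$ tokens, satisfies
\[
\E\,\frac1H\sum_h\Big(|F_h(z')-F_h(z)|^2+\|a_h(z')-a_h(z)\|^2+\|g_h(z')-g_h(z)-u_h\|^2\Big)\le\delta .
\]
Its tokens also satisfy $\E\max_{h,j}|v_h\cdot x_j'|\le C/\varepsilon+\sqrt{2\log(4HT)}$.
\end{theorem}

\emph{Proof outline.} Each head is assigned a block of tokens, whose logits are raised until the block holds a small share of that head's attention. Half of the block receives a large positive value and a small shift along $u_h$. The other half receives the opposite value and shift. The values cancel in the output, but value times shift adds up in the covariance $g_h$. See Appendix~\ref{app:forge}.

\begin{assumption}[High-Dimensional Audit]
\label{ass:audit}
The quantities $n,\beta,\lambda$, $\varepsilon\in(0,1)$ and the labels are fixed. The dimension $d$ and the width $H$ tend to infinity, with $\log T=o(\min\{d,H\})$. For each $d$, the clean inputs $z_0,\dots,z_n$ are deterministic, share one query, and each have $T$ tokens of norm at most $1-\varepsilon$.
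\end{assumption}

Write $\bK^{\rm qk}_{ij}=\E\,g_1(z_i)\cdot g_1(z_j)$ for the query--key block of the limiting kernel. Let $\alpha^\infty=(\bK_\infty+\lambda\bI)^{-1}y$, where $\bK_\infty$ is the limiting kernel matrix of the training inputs. Below, $c_0>0$ is any constant and $o(1)$ denotes convergence to zero in probability.

\begin{theorem}[Phase Transition in Influence Malleability]
\label{thm:transition}
Let Assumption~\ref{ass:audit} hold.

\smallskip\noindent\textbf{Rigid phase.} Suppose $\liminf(\log H)/\sqrt d>\beta\varepsilon$ or $H/(dT)\to\infty$. Then, uniformly over all $\varepsilon$-perturbations of $z_0,\dots,z_n$, each $D_i$ and $I_i$ changes by at most $C(\beta,n,\lambda)\,\varepsilon+o(1)$.

\smallskip\noindent\textbf{Malleable phase.} Suppose $\limsup(\log H)/\sqrt d<\beta\varepsilon$ and $H/T\to0$. Fix any target $D^*\in\R^n$.
\begin{enumerate}
\item[(a)] \emph{Any data.} Some $\varepsilon$-perturbation of $z_0,\dots,z_n$ gives $D_i=D_i^*+o(1)$ for all $i$.
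\item[(b)] \emph{Training inputs only.} If $\bK^{\rm qk}_{00}\ge c_0$, then with probability tending to one, every sign pattern in $\{\pm1\}^n$ is attained by $(I_1,\dots,I_n)$ under some $\varepsilon$-perturbation of $z_1,\dots,z_n$. In particular, the flip rate can be made $100\%$.
\item[(c)] \emph{Test input only.} Suppose $(\bK^{\rm qk}_{ij})_{1\le i,j\le n}\succeq c_0\bI$ and $\min_i|\alpha_i^\infty|\ge c_0$. Then (a) holds with only $z_0$ perturbed. Moreover, for any $j$, some $\varepsilon$-perturbation of $z_0$ changes the prediction by $o(1)$, gives $D_i=o(1)$ for all $i\ne j$, and gives $|D_j|\ge c_0\lambda|\hat f(z_0)|-o(1)$.
\item[(d)] \emph{Same model, permuted credit.} Suppose only the matrices $W_h$ are trained, and let $\phi$ be a label-preserving permutation of $\{1,\dots,n\}$. Some $\varepsilon$-perturbation of $z_1,\dots,z_n$ moves the trained parameter by $o(1)$ and gives each example $i$ the clean influence $I_{\phi(i)}+o(1)$.
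\end{enumerate}
\end{theorem}

\emph{Proof outline.} In both phases, retraining reduces to kernel ridge regression with $K_H$. The rigid phase follows from Theorem~\ref{thm:threshold} applied to the $\varepsilon$-neighborhood of the clean tokens, whose Gaussian width is $(\varepsilon+o(1))\sqrt d$. In the malleable phase, Theorem~\ref{thm:forge} replaces $\bK^{\rm qk}$ by any bounded positive semidefinite matrix. See Appendix~\ref{app:transition}.

\begin{remark}[Sharpness]
If $T\ge e^{\beta\varepsilon\sqrt d}$, the two phases meet at $\log H=(1+o(1))\beta\varepsilon\sqrt d$. If $\log T=o(\sqrt d)$, the transition lies between $H\approx T$ and $H\approx dT$. Part (c) assigns the whole influence to one chosen example without touching the model or its training set.
\end{remark}

% ==============================================================================
\section{Discussion}
\label{sec:discussion}

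\textbf{Accurate scores can be forged.} Malleability was interpreted in \citep{minoza2026} as a sign of feature learning. Theorem~\ref{thm:transition} produces unlimited malleability during lazy training, where the leave-one-out formula with the empirical NTK predicts retraining correctly. An auditor who checks a forged score by retraining will confirm it. A more accurate influence estimator therefore offers no protection.

\textbf{Conditioning does not detect the failure.} When $\cX$ is the sphere, the tokens built in Proposition~\ref{prop:capture} are independent and uniform. A fresh context with the same law has kernel error $O(H^{-1/2})$. No statistic of the context alone, including its condition number, can distinguish the two. The relevant quantity is the Gaussian width of the set of tokens that an adversary may submit.

\textbf{The barrier belongs to the softmax.} Linearization removes the length dependence altogether (Proposition~\ref{prop:linear}). On adaptively chosen long contexts, linearized attention is a poor proxy: its threshold is polynomial in $\gamma$, and the softmax threshold is exponential.

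% ==============================================================================
\section{Limitations}
\label{sec:limitations}

\textbf{Model and adversary.} The results concern one layer with merged query--key matrices and scalar values. Remark~\ref{rmk:unmerged} extends head capture to unmerged heads, but deep networks are not treated. The adversary knows the initial weights. Forgery requires continuous tokens and a shared query. No experiments are reported, and the constants in Theorem~\ref{thm:forge} are not optimized.

\textbf{Remaining gaps.} A factor $\gamma^2$ separates the bounds at saturation, and a factor $d$ separates the two phases for short contexts. Theorem~\ref{thm:transition} keeps $n$ fixed. The distance $\Delta_H$ is entrywise, so Proposition~\ref{prop:linear} does not address the criterion of \citep{minoza2026}, which measures error relative to the smallest kernel eigenvalue.

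% ==============================================================================
\section{Conclusion}
\label{sec:conclusion}

Softmax attention reaches its kernel limit on all inputs at $\min\{T,e^{\beta\gamma}\}\cdot\gamma^{\Theta(1)}$ heads. The same law, applied to the set of allowed perturbations, separates stable influence from influence that an adversary can prescribe. It is governed by the context length and by the Gaussian width of the admissible tokens.

% ==============================================================================
% ==============================================================================
\appendix
\section*{Supplementary Material}

\textbf{Notation:} $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{L^p}$ is the $L^p$ norm over the weights. The head index is dropped when one head is considered. The mean token of an input is $\bar x$. Constants $c,C$ may change from line to line. In Appendix~\ref{app:proofs} they depend only on $\beta$ and $\rho$.

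\section{Theoretical Proofs and Derivations}
\label{app:proofs}

\subsection{Standard Tools}

The following classical facts are used \citep{ledoux1991,blm2013,davidson2001}.

\begin{itemize}
\item[(T1)] \emph{Concentration.} An $L$-Lipschitz function $\psi$ of a standard Gaussian vector satisfies $\E e^{t(\psi-\E\psi)}\le e^{L^2t^2/2}$ for all real $t$.
\item[(T2)] \emph{Chevet--Gordon inequality.} If $S$ lies in the ball of radius $R$, $U$ consists of unit vectors, and $G$ is a standard Gaussian matrix, then $\E\sup_{s\in S,u\in U}s^\top Gu\le\mathrm{gw}(S)+R\,\mathrm{gw}(U)$. This is the Sudakov--Fernique comparison applied to the identity $\|su^\top-s'u'^\top\|^2=\|s-s'\|^2+(s\cdot s')\|u-u'\|^2$.
\item[(T3)] \emph{Symmetrization and contraction.} For a class $\mathcal F$ of functions of independent copies $\omega_h$ of $\omega$, put $\mathcal R(\mathcal F)=\E\sup_{\psi\in\mathcal F}|H^{-1}\sum_h\epsilon_h\psi(\omega_h)|$, with independent uniform signs $\epsilon_h$. Then $\E\sup_\psi|H^{-1}\sum_h\psi(\omega_h)-\E\psi|\le2\mathcal R(\mathcal F)$. If $\chi:\R\to\R$ is $L$-Lipschitz, then $\mathcal R(\chi\circ\mathcal F)\le2L\mathcal R(\mathcal F)+|\chi(0)|/\sqrt H$.
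\item[(T4)] A $d\times2$ standard Gaussian matrix, $d\ge2$, has smallest singular value at least $\sqrt d-\sqrt2-t$ with probability at least $1-e^{-t^2/2}$.
\end{itemize}

Jensen's inequality in the softmax denominator gives, for an input of length $t$,
\begin{equation}
\label{eq:density}
t\pi_j\le\min\big\{t,\ e^{\beta w\cdot(x_j-\bar x)}\big\}.
\end{equation}
Also $\|\Phi\|\le C(1+\sum_j\pi_j|v\cdot x_j|)$. By \eqref{eq:density} and the inequalities of Minkowski and H\"older, every fixed input satisfies
\begin{equation}
\label{eq:moments}
\|\Phi\|_{L^p}+\|w\cdot g\|_{L^p}+\|v\cdot g\|_{L^p}\le C(\beta,p)\qquad(1\le p<\infty).
\end{equation}
In particular, each fixed entry of $K_H$ has variance at most $C/H$.

\subsection{Proof of Head Capture (Proposition~\ref{prop:capture}) and Theorem~\ref{thm:threshold}(ii)}
\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:capture}]
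For a fixed input, $v$ is independent of $\pi$, so $\E F^2=\E\|a\|^2\le1$. Moreover $g=\beta\Sigma v$, where $\Sigma$ is the covariance of the tokens under $\pi$. Since $\|\Sigma\|\le\operatorname{tr}\Sigma\le1$, this gives $K_\infty(z,z)\le2+\beta^2$.

Fix $q\in\cQ$, and define $\varphi\in[0,\pi/2]$ by $\gamma\cos\varphi=A+\beta^{-1}\log N$. The vectors
\[
\zeta_h=w_h\cos\varphi+v_h\sin\varphi,\qquad \zeta_h'=-w_h\sin\varphi+v_h\cos\varphi
\]
are independent standard Gaussians. For $h\le N$, let $x_h$ be a measurable maximizer of $\zeta_h\cdot x$ over $\cX$. Put $z=(q;x_1,\dots,x_N)$.

Let $Y=\zeta_h\cdot x_h-\gamma$ and $Y'=\zeta_h'\cdot x_h$. By (T1), $\E e^{tY}\le e^{t^2/2}$. Given $\zeta_h$, the variable $Y'$ is a centered Gaussian of variance at most one. Hence both
\[
w_h\cdot x_h-\gamma\cos\varphi=Y\cos\varphi-Y'\sin\varphi,\qquad
v_h\cdot x_h-\gamma\sin\varphi=Y\sin\varphi+Y'\cos\varphi
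\]
have moment generating function at most $e^{t^2/2}$. Each is therefore at least $-\sqrt{2\log(6/\rho)}$, except with probability $\rho/6$.

The other tokens are independent of head $h$. Thus
\[
R_h=\sum_{j\ne h}e^{\beta w_h\cdot x_j}(1+|v_h\cdot x_j|)
\]
has mean at most $2Ne^{\beta^2/2}$, and $R_h\le12Ne^{\beta^2/2}/\rho$ except with probability $\rho/6$.

Call $h$ captured if these three bounds hold. By the choice of $A$, a captured head has $e^{\beta w_h\cdot x_h}\ge R_h$ and $v_h\cdot x_h-1\ge\gamma\sin\varphi-A$. If the last quantity is positive, then
\[
F_h(z)\ge\frac{e^{\beta w_h\cdot x_h}(v_h\cdot x_h)-R_h}{e^{\beta w_h\cdot x_h}+R_h}\ge\frac{\gamma\sin\varphi-A}{2}.
\]
The expected number of uncaptured heads among the first $N$ is at most $\rho N/2$. By Markov's inequality, at least $N/2$ are captured with probability at least $1-\rho$. The claim follows from $K_H(z,z)\ge H^{-1}\sum_hF_h(z)^2$.
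\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
Let $N_*=\min\{T,\lfloor e^{\beta(\gamma-A-1)}\rfloor\}$ and $N=\min\{H,N_*\}$. For large $\gamma$, we have $N_*\ge c\min\{T,e^{\beta\gamma}\}$, and the squared bracket in Proposition~\ref{prop:capture} is at least $(\sqrt\gamma-A)^2\ge\gamma/4$. Hence
\[
K_H(z,z)\ge\frac\gamma{32}\min\{1,N_*/H\}.
\]
This exceeds $3+\beta^2$ when $\gamma$ is large and $H\le c\gamma N_*$. If $T\le e^{0.99\beta\gamma}$ and $\gamma$ is large, then $N_*=T$ and the bracket is at least $\gamma/10$. The same argument then applies for $H\le c\gamma^2T$.
\end{proof}

\begin{remark}[Unmerged Heads]
\label{rmk:unmerged}
Let head $h$ have independent standard Gaussian projections $W^Q_h,W^K_h,W^V_h\in\R^{p\times d}$ and logits $\beta\langle W^Q_hq,W^K_hx\rangle/\sqrt p$. The output-projection block of the NTK has diagonal $(Hp)^{-1}\sum_h\|W^V_ha_h\|^2$, with mean at most one at a fixed input. The key direction is $\sigma_hw_h$, where $w_h$ is standard Gaussian and independent of $\sigma_h=\|W^Q_hq\|/\sqrt p$. The probability that $1\le\sigma_h\le2$ is bounded below uniformly in $p$. On that event the capture argument applies to $w_h$ and the first row of $W^V_h$, with $2\beta$ in place of $\beta/2$ in $A$. With probability bounded below, a constant fraction of the $N$ heads is captured, and the block is at least $c/p$ times the resulting bound of Proposition~\ref{prop:capture}.
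\end{remark}

\subsection{Proof of Uniform Convergence (Theorem~\ref{thm:threshold}(i))}
\label{app:upper}

Only $\gamma\ge1$ is needed here. For $q\in\cQ$, $x\in\cX$ and $\bar x\in\operatorname{conv}\cX$, define
\[
r_h(q,x,\bar x)=\max\{|w_h\cdot x|,\,|w_h\cdot\bar x|,\,|v_h\cdot x|\},\qquad m_h(q)=\max_{x'\in\cX}w_h\cdot x'.
\]
A subscript $(k)$ denotes the $k$th largest value over the heads. Put $\ell_k=\log(eH/k)$.

\begin{lemma}[Few Heads Are Extreme]
\label{lem:order}
There is an event $\mathcal E$ of probability at least $1-\rho/2$ on which, for all $q,x,\bar x$ and $1\le k\le H$,
\begin{equation}
\label{eq:order}
\sum_{i\le k}r_{(i)}^2\le C(\gamma^2+k\ell_k),\qquad (m_{(k)}-\gamma)_+^2\le C(\gamma^2/k+\ell_k).
\end{equation}
On $\mathcal E$, for all $q,x,\bar x$ and all $s,R\ge1$,
\begin{align}
\#\{h:r_h>s\text{ or }m_h>\gamma+s\}&\le C(\gamma^2+He^{-cs^2}),\label{eq:count}\\
\sum_h\min\{R,e^{2\beta r_h}\}\,r_h^2\,\mathbf 1\{r_h>s\}&\le C(R\gamma^2+He^{-cs^2}).\label{eq:capped}
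\end{align}
\end{lemma}

\begin{proof}
By (T2), the set $\{\bar xq^\top:\bar x\in\operatorname{conv}\cX,\ q\in\cQ\}$ has Gaussian width at most $2\gamma$. It lies in the unit ball. Fix a set $J$ of $k$ heads. Applying (T2) with $U$ the unit sphere of $\R^k$ shows that
\[
\sup_{q,\bar x}\Big(\sum_{h\in J}(w_h\cdot\bar x)^2\Big)^{1/2}
\quad\text{and}\quad
\sup_{x}\Big(\sum_{h\in J}(v_h\cdot x)^2\Big)^{1/2}
\]
have mean at most $2\gamma+\sqrt k$. Applying it with $S=\cX^k$ and $U=\cQ$ shows that
\[
k^{-1/2}\sup_q\sum_{h\in J}(m_h(q)-\gamma)
\]
has mean at most $\gamma$. All three are $1$-Lipschitz in the weights. There are at most $e^{k\ell_k}$ sets $J$, and $\ell_k\ge1$. By (T1) and a union bound over $J$ and $k$, with probability at least $1-\rho/2$ none of them exceeds its mean by more than $C\sqrt{k\ell_k}$. This proves \eqref{eq:order}.

If $r_{(k)}>s$ or $m_{(k)}>\gamma+s$, then $s^2\le C(\gamma^2/k+\ell_k)$. So $k\le C\gamma^2$ or $k\le eHe^{-cs^2}$, which gives \eqref{eq:count}.

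For \eqref{eq:capped}, note that $k\ell_k$ increases on $[1,H]$. The ranks with $k\ell_k\le\gamma^2$ thus form an initial segment, which contributes at most $CR\gamma^2$ by \eqref{eq:order}. Every later rank has $r_{(k)}^2\le C\ell_k$, so its term is at most $C\ell_ke^{C\sqrt{\ell_k}}\le C'\sqrt{H/k}$. That term vanishes unless $k\le eHe^{-cs^2}$. Summing over these $k$ gives at most $CHe^{-cs^2/2}$.
\end{proof}

For $s\ge1$, let $[\,\cdot\,]_s$ denote clipping to $[-s,s]$. Define $\pi_j^s\propto e^{\beta[w\cdot x_j]_s}$ and
\[
a^s=\sum_j\pi^s_jx_j,\qquad F^s=\sum_j\pi^s_j[v\cdot x_j]_s,\qquad
g^s=\beta\Big(\sum_j\pi_j^s[v\cdot x_j]_s\,x_j-F^sa^s\Big).
\]
Put $\Phi^s=(F^s,a^s,g^sq^\top)$, so that $\|\Phi^s\|\le Cs$. Let $K_H^s$ and $K_\infty^s$ be the kernels of these features.

\begin{lemma}[The Clipped Kernel Converges at Every Length]
\label{lem:clipped}
For $s\ge1$,
\[
\E\sup_{z,z'\in\cZ_\infty}|K_H^s(z,z')-K^s_\infty(z,z')|\le e^{Cs}\gamma/\sqrt H .
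\]
\end{lemma}

\begin{proof}
Call a class of functions of $(W,v)$ \emph{tame} if its members are bounded by $e^{Cs}$ and its complexity $\mathcal R$ is at most $e^{Cs}\gamma/\sqrt H$. Each of the following operations preserves tameness, with a larger $C$:
\begin{itemize}
\item adding two classes, since $\mathcal R$ is subadditive;
\item taking linear combinations of any number of members with coefficients of total absolute value at most one, which leaves $\mathcal R$ unchanged;
\item multiplying two classes, by (T3) and the identity $4\psi\psi'=(\psi+\psi')^2-(\psi-\psi')^2$;
\item taking reciprocals of functions bounded below by $e^{-Cs}$, by (T3).
\end{itemize}
A set $S$ in the unit ball has $\E\sup_{S}|\langle\zeta,\cdot\rangle|\le2\,\mathrm{gw}(S)+1$. Hence the linear classes $\{x^\top Wq\}$ and $\{v\cdot x\}$ have $\mathcal R\le5\gamma/\sqrt H$. By (T3), the classes $\{e^{\beta[w\cdot x]_s}\}$ and $\{[v\cdot x]_s\}$ are tame.

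Take inputs $z,z'$ of lengths $t,t'$, and write $w'=Wq'$. For $k,l,m\in\{0,1\}$ put
\[
S_{klm}=\frac1{tt'}\sum_{i,j}e^{\beta[w\cdot x_i]_s}\,e^{\beta[w'\cdot x'_j]_s}\,[v\cdot x_i]_s^k\,[v\cdot x_j']_s^l\,(x_i\cdot x_j')^m,\qquad
U_{klm}=\frac{S_{klm}}{S_{000}}.
\]
The factors $x_i\cdot x'_j$ are constants in $[-1,1]$, so each $S_{klm}$ ranges over a tame class. So does each $U_{klm}$, because $S_{000}\ge e^{-2\beta s}$. Expanding the inner product gives
\[
\langle\Phi^s(z),\Phi^s(z')\rangle=U_{110}+U_{001}+\beta^2(q\cdot q')\big(U_{111}-U_{010}U_{101}-U_{100}U_{011}+U_{110}U_{001}\big).
\]
This takes a bounded number of operations, so these functions form a tame class. Symmetrization finishes the proof.
\end{proof}

\begin{lemma}[Clipping Error]
\label{lem:cliperror}
For an input of length $t$, let $r_j=r(q,x_j,\bar x)$. Then
\begin{equation}
\label{eq:cliperror}
\|\Phi-\Phi^s\|^2\le\frac Ct\sum_j\big(t\pi_j+e^{2\beta s}\big)\,r_j^2\,\mathbf 1\{r_j>s\}.
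\end{equation}
\end{lemma}

\begin{proof}
Let $J=\{j:r_j>s\}$. Outside $J$ the distributions $\pi$ and $\pi^s$ are proportional. Therefore
\[
\|a-a^s\|\le\sum_j|\pi_j-\pi_j^s|\le2\pi(J)+2\pi^s(J).
\]
In the sums $\sum_j\pi_j(v\cdot x_j)$ and $\sum_j\pi_j(v\cdot x_j)x_j$, clipping the values costs at most $\sum_{j\in J}\pi_jr_j$. Replacing $\pi$ by $\pi^s$ afterwards costs at most $s\sum_j|\pi_j-\pi^s_j|$. Also $Fa-F^sa^s=(F-F^s)a+F^s(a-a^s)$ and $s\pi(J)\le\sum_{j\in J}\pi_jr_j$. Together these give
\[
\|\Phi-\Phi^s\|\le C\Big(\sum_{j\in J}\pi_jr_j+s\,\pi^s(J)\Big).
\]
Now square, apply Jensen's inequality, and use $\pi_j^s\le e^{2\beta s}/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
If $T\le\gamma e^{\beta\gamma}$, put $N=T$. Otherwise put $N=e^{\beta\gamma}$. Let $\nu=H/(\gamma^2N)$. The hypothesis gives $\nu\ge C\delta^{-3}\ge e$, and in the second case also $\nu\ge\gamma$. Choose $s=C_1\sqrt{\log\nu}\ge1$, with $C_1$ so large that each factor $e^{-cs^2}$ below is at most $\nu^{-3}$. The main step is to show that, on $\mathcal E$,
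\begin{equation}
\label{eq:tail}
\sup_{z\in\cZ_T}\frac1H\sum_h\|\Phi_h(z)-\Phi_h^s(z)\|^2\le e^{Cs}/\nu .
\end{equation}

Fix $z$ and put $R=Ne^{2\beta s}$. Call a head \emph{ordinary} if $t\pi_{hj}\le R$ for all $j$. For such a head, \eqref{eq:density} gives
\[
t\pi_{hj}+e^{2\beta s}\le2\min\{R,e^{2\beta r_{hj}}\}\quad\text{whenever }r_{hj}>s.
\]
Sum \eqref{eq:cliperror} over the ordinary heads, and apply \eqref{eq:capped} to each token separately. Their contribution to \eqref{eq:tail} is at most
\[
C(R\gamma^2/H+e^{-cs^2})\le e^{Cs}/\nu .
\]

In the first case every head is ordinary. In the second, \eqref{eq:density} shows that a head is ordinary if $|w_h\cdot\bar x|\le s$ and $m_h(q)\le\gamma+s$. By \eqref{eq:count}, at most $C(\gamma^2+H\nu^{-3})$ heads remain. By \eqref{eq:cliperror} and the case $k=1$ of \eqref{eq:order}, each has squared error at most
\[
Ce^{2\beta s}(\gamma^2+\log(eH))\le e^{Cs}\gamma^2,
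\]
where $\log H=\beta\gamma+2\log\gamma+\log\nu$ was used. Their contribution is at most $e^{Cs}(\gamma^4/H+\gamma^2\nu^{-3})$. Here $\gamma^4/H=\gamma^2e^{-\beta\gamma}/\nu\le C/\nu$ and $\gamma\le\nu$. This proves \eqref{eq:tail}.

For a fixed input, each $r_j$ has a Gaussian tail. So \eqref{eq:density} and \eqref{eq:cliperror} give $\E\|\Phi-\Phi^s\|^2\le Ce^{-cs^2}\le C/\nu$. Since $\|\Phi^s\|\le Cs$, the Cauchy--Schwarz inequality now bounds both $|K_H-K_H^s|$ and $|K_\infty-K_\infty^s|$ by $e^{Cs}/\sqrt\nu$, uniformly on $\cZ_T$. By Lemma~\ref{lem:clipped}, Markov's inequality and $\gamma^2/H\le1/\nu$, the same bound holds for $|K_H^s-K_\infty^s|$ with probability at least $1-\rho/2$. Hence, with probability at least $1-\rho$,
\[
\Delta_H(T)\le e^{C\sqrt{\log\nu}}\,\nu^{-1/2}\le C'\nu^{-1/3}.
\]
This is at most $\delta$ when the constant in the hypothesis is large enough.
\end{proof}

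\subsection{Proof for Linearized Attention (Proposition~\ref{prop:linear})}
\label{app:linear}

\begin{proof}
For a linearized head, $\Phi(z)$ is the average over the tokens $x$ of $z$ of
\[
\beta\big((w\cdot x)(v\cdot x),\ (w\cdot x)\,x,\ (v\cdot x)\,xq^\top\big).
\]
So every entry of $K_H-K_\infty$ is an average of single-token entries, and $\Delta_H(\infty)=\Delta_H(1)$.

For a single token, define $\Phi^s$ by clipping $w\cdot x$ and $v\cdot x$. Then $\|\Phi^s\|\le Cs^2$, and the inner products of clipped features form a tame class, so the bound of Lemma~\ref{lem:clipped} holds. Moreover $\|\Phi-\Phi^s\|^2\le Cr^4\mathbf 1\{r>s\}$, which has mean at most $Ce^{-cs^2}$.

Split the ranks as in the proof of \eqref{eq:capped}. On the initial segment, $\sum r_{(k)}^4\le(\sum r_{(k)}^2)^2\le C\gamma^4$. At later ranks, $r_{(k)}^4\le C\sqrt{H/k}$. Hence $\sum_hr_h^4\mathbf 1\{r_h>s\}\le C(\gamma^4+He^{-cs^2})$ on $\mathcal E$. This gives \eqref{eq:tail} with $\nu=H/\gamma^4$ and $s=C_1\sqrt{\log\nu}$. The last paragraph of the preceding proof completes the argument.
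\end{proof}

% ==============================================================================
\section{Formal Influence Malleability Theory}
\label{app:malleability}

\subsection{From Retraining to Kernel Regression (Proposition~\ref{prop:lazy})}
\label{app:lazy}

The following lemma is deterministic, so it applies to inputs that depend on $\theta_0$.

\begin{lemma}[Linearization]
\label{lem:lazy}
Suppose $|v_h\cdot x|\le V$ for all heads and all tokens of $z_0,\dots,z_n$. Let $\bJ$ have rows $\nabla_\theta f(z_i;\theta_0)$ for $1\le i\le n$, and put $\bK=\bJ\bJ^\top$ and $k=\bJ\nabla_\theta f(z_0;\theta_0)$. With $C=C(\beta,n,\lambda)$, every trained parameter $\theta$ satisfies
\begin{align*}
\|\theta-\theta_0-\bJ^\top(\bK+\lambda\bI)^{-1}y\|&\le C(1+V)/\sqrt H,\\
|f(z_0;\theta)-k^\top(\bK+\lambda\bI)^{-1}y|&\le C(1+V)\big(1+\sqrt{K_H(z_0,z_0)}\big)/\sqrt H.
\end{align*}
The same holds if only the $W_h$ are trained and the gradients are restricted to them.
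\end{lemma}

\begin{proof}
Put $\vartheta=\theta-\theta_0$, and let $e$ be the vector of residuals $y_i-f(z_i;\theta)$. Since $\mathcal L(\theta)\le\mathcal L(\theta_0)=n/2$, we have $\|e\|\le\sqrt n$ and $\|\vartheta\|\le\sqrt{n/\lambda}$.

Within this distance of $\theta_0$, differentiate one head along a unit direction $(\dot W,\dot v,\dot o)$. As functions of the token, put $\chi=\beta x^\top\dot Wq$, $\psi=v\cdot x$ and $\dot\psi=\dot v\cdot x$. Then $|\chi|\le\beta$, $|\psi|\le V+C$ and $|\dot\psi|\le1$. The derivatives are
\[
\dot F=\E_\pi\dot\psi+\operatorname{Cov}_\pi(\psi,\chi),\qquad
\ddot F=2\operatorname{Cov}_\pi(\dot\psi,\chi)+\E_\pi\big[(\psi-\E_\pi\psi)(\chi-\E_\pi\chi)^2\big].
\]
So the second derivative $2\dot o\dot F+o\ddot F$ of $oF$ is at most $C(1+V)$ in absolute value. The Hessian of $f$ is block diagonal over heads, and hence has operator norm at most $\omega=C(1+V)/\sqrt H$.

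Stationarity and Taylor's theorem give
\[
\lambda\vartheta=\bJ^\top e+e_1,\qquad e=y-\bJ\vartheta+e_2,\qquad \|e_1\|+\|e_2\|\le C\omega .
\]
Therefore $\vartheta=(\bJ^\top\bJ+\lambda\bI)^{-1}(\bJ^\top y+\bJ^\top e_2+e_1)$. The operators $(\bJ^\top\bJ+\lambda\bI)^{-1}$ and $(\bJ^\top\bJ+\lambda\bI)^{-1}\bJ^\top=\bJ^\top(\bK+\lambda\bI)^{-1}$ have norms at most $1/\lambda$ and $1/(2\sqrt\lambda)$. This proves the first bound. The second follows by Taylor expansion of $f(z_0;\cdot)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lazy}]
On $\mathcal E$, the case $k=1$ of \eqref{eq:order} allows $V^2=C(\gamma^2+\log H)$ for all inputs. Also $K_H(z_0,z_0)\le C(1+V)^2$. Apply Lemma~\ref{lem:lazy}.
\end{proof}

For kernel ridge regression, put $\bP=(\bK+\lambda\bI)^{-1}$, $\alpha=\bP y$ and $b=\bP k$. The vector $\alpha-(\alpha_i/\bP_{ii})\bP\mathbf e_i$ has zero $i$th coordinate and solves the other $n-1$ ridge equations. It is thus the leave-one-out solution, which gives the usual formulas
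\begin{equation}
\label{eq:loo}
\hat f(z_0)=b\cdot y,\qquad D_i=\alpha_ib_i/\bP_{ii},\qquad I_i=D_i\,(y_0-b\cdot y)+D_i^2/2 .
\end{equation}
These are Lipschitz functions on any bounded set of positive semidefinite kernel matrices of $z_0,\dots,z_n$. If $V=o(\sqrt H)$ and the matrix of $K_H$ stays bounded, then Lemma~\ref{lem:lazy} applies to the full and to each reduced training set. In that case \eqref{eq:loo} describes the retrained networks up to $o(1)$.

\subsection{Proof of Gradient Forgery (Theorem~\ref{thm:forge})}
\label{app:forge}

Fix a head and a deterministic input $z$ with tokens $x_1,\dots,x_T$. Let $Z=T^{-1}\sum_je^{\beta w\cdot x_j}$. For any input $z'$ with the same query and length, define
\[
M(z')=(M_0,M_1,M_2,M_3)=\frac1{TZ}\sum_je^{\beta w\cdot x'_j}\big(1,\ x'_j,\ v\cdot x'_j,\ (v\cdot x'_j)x'_j\big).
\]
The normalizer $Z$ is always that of $z$, so $M_0(z)=1$. The features are $(F,a,g)(z')=\Psi(M(z'))$, where
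\[
\Psi(M)=\Big(\frac{M_2}{M_0},\ \frac{M_1}{M_0},\ \beta\frac{M_3}{M_0}-\beta\frac{M_2M_1}{M_0^2}\Big).
\]
For $M_0,M_0'>0$, the mean value theorem gives
\begin{equation}
\label{eq:psi}
\|\Psi(M)-\Psi(M')\|\le C(1+\|M\|+\|M'\|)^2(1+1/M_0+1/M_0')^3\,\|M-M'\|.
\end{equation}
Since $Z\ge e^{\beta w\cdot\bar x}$, a token in the unit ball that is independent of the head contributes a term of $L^p$ norm at most $C(\beta,p)/T$ to $M$.

\begin{lemma}[The Limiting Kernel Is Stable]
\label{lem:stable}
If $z'$ is a deterministic $\varepsilon$-perturbation of $z$ with tokens in the unit ball, then $\|\Phi(z')-\Phi(z)\|_{L^2}\le C(\beta)\varepsilon$. Consequently such perturbations change each entry of $K_\infty$ by at most $C(\beta)\varepsilon$.
\end{lemma}

\begin{proof}
Differentiate each summand of $M$ along the segment from $x_j$ to $x'_j$. The variables $w\cdot(x'_j-x_j)$ and $v\cdot(x'_j-x_j)$ have $L^p$ norms at most $C(p)\varepsilon$, so $\|M(z')-M(z)\|_{L^4}\le C\varepsilon$. All moments of $M(z)$, of $M(z')$ and of $1/M_0(z')\le Ze^{-\beta w\cdot\bar x'}$ are bounded. Apply \eqref{eq:psi} and H\"older's inequality. The claim about $K_\infty$ follows from \eqref{eq:moments}.
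\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forge}]
Three constants are chosen in order: a small $\eta\le\min\{\delta,1/2\}$, a large $L$, and finally the constant $C$ of \eqref{eq:forgecond}. The symbol $C_*$ denotes constants that depend only on $\beta$, $B$ and the order of a moment. Set
\[
\tau=\frac{\delta\varepsilon}{4L},\qquad \xi=\frac1{\beta\eta\tau},\qquad k=2\Big\lfloor\frac{\eta T}{2H}\Big\rfloor .
\]
For large $C$ we have $\eta T/(2H)\le k\le\eta T/H$.

\emph{Step 1: construction.} Fix disjoint blocks $\cB_1,\dots,\cB_H$ of $k$ positions each. In each block, pair the positions and give the two members of a pair opposite signs $s_j=\pm1$. If the pairs are oriented independently at random, then
\[
\tilde x_h=\frac1k\sum_{j\in\cB_h}s_jx_j
\]
has mean squared norm at most $2/k$. Fix an orientation with $\|\tilde x_h\|\le\sqrt{2/k}$. These choices do not involve the weights.

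For head $h$, let $\bA=[\,w\ \ v\,]\in\R^{d\times2}$. Let $\cG_h$ be the event that
\[
\|u\|+\|\bA^\top u\|+|\log Z|\le L,\qquad
\sigma_{\min}(\bA)\ge\sqrt d-L,\qquad
\max_j\|\bA^\top x_j\|\le\sqrt{2\log T}+L .
\]
It depends only on head $h$, and $\Pr(\cG_h^c)\le C_*/L$. For the first condition, use Markov's inequality, \eqref{eq:moments} and $|\log Z|\le Z+1/Z$. For the second, use (T4). For the third, use $\Pr(\|\bA^\top x_j\|>t)\le e^{-t^2/2}$ and a union bound.

If $\cG_h$ fails, leave $\cB_h$ unchanged. Otherwise put $\ell=\log(\eta TZ/k)$, and for $j\in\cB_h$ define
\begin{equation}
\label{eq:attack}
\hat x_j=x_j+s_j\tau u,\qquad
x_j'=\hat x_j+\bA(\bA^\top\bA)^{-1}\bigg(\binom{\ell/\beta}{s_j\xi}-\bA^\top\hat x_j\bigg).
\end{equation}
Then $\beta w\cdot x_j'=\ell$ and $v\cdot x_j'=s_j\xi$ exactly. Positions outside the blocks are unchanged, so at most $\eta T\le\delta T$ tokens move. The new tokens of $\cB_h$ are independent of every other head.

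\emph{Step 2: size of the perturbation.} On $\cG_h$ we have $|\ell|\le\log(2H)+L$, and so
\[
\|x_j'-x_j\|\le\frac{\delta\varepsilon}4+\frac{\beta^{-1}(\log(2H)+L)+\xi+\sqrt{2\log T}+L+1}{\sqrt d-L}.
\]
By \eqref{eq:forgecond}, the numerator is at most $(1-\delta+\sqrt{2/C}+C'/C)\,\varepsilon\sqrt d$, where $C'$ depends only on $\beta,\delta,\eta,L$. The denominator is at least $(1-L/C)\sqrt d$. For large $C$ this gives $\|x_j'-x_j\|\le\varepsilon$. In particular, all new tokens lie in the unit ball.

Each $|v_h\cdot x_j'|$ equals $\xi$, or equals $|v_h\cdot x_j|$, or involves a token independent of $v_h$. The maximal inequality for at most $2HT$ sub-Gaussian variables gives the last claim of the theorem.

\emph{Step 3: effect of a block on its own head.} Work on $\cG_h$. Let $\mu=k^{-1}\sum_{j\in\cB_h}s_jx_j'$, and let $\Pi$ be the orthogonal projection onto the columns of $\bA$. The signs sum to zero, so $\ell$ drops out of \eqref{eq:attack}:
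\[
\mu=\tau u+(\bI-\Pi)\tilde x_h+\bA(\bA^\top\bA)^{-1}\bigg(\binom0\xi-\tau\bA^\top u\bigg).
\]
Now $k\ge\eta C/(2\varepsilon^2)$, $\xi/\tau=16L^2/(\beta\eta\delta^2\varepsilon^2)$ and $\varepsilon^2\sqrt d\ge C$. For large $C$ it follows that
\[
\|\mu/\tau-u\|\le\frac{\sqrt{2/k}}{\tau}+\frac{\xi/\tau+L}{\sqrt d-L}\le\eta .
\]
Since $ke^\ell=\eta TZ$ and $\eta\xi=1/(\beta\tau)$, the block contributes
\[
\Big(\eta,\ \ \frac\eta k\sum_{j\in\cB_h}x_j',\ \ 0,\ \ \frac{\mu}{\beta\tau}\Big)
\]
to $M(z')$. This is within $C_*\eta$ of $(0,0,0,u/\beta)$.

\emph{Step 4: all remaining terms.} Put $M^*=M(z)+(0,0,0,u/\beta)$. Since $M_0^*=1$, we have $\Psi(M^*)=(F(z),a(z),g(z)+u)$. Besides the contribution in Step 3, the difference $M(z')-M(z)$ has three parts:
\begin{itemize}
\item minus the original terms at all block positions;
\item the new terms from the blocks of the other heads;
\item on $\cG_h^c$, the original terms of $\cB_h$.
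\end{itemize}
Each part is bounded in norm by a sum over at most $\eta T$ tokens independent of head $h$. Each therefore has $L^p$ norm at most $C_*\eta$. Hence
\[
\|M(z')-M^*\|_{L^p}\le C_*\eta+\beta^{-1}\|u\,\mathbf 1_{\cG_h^c}\|_{L^p}\le C_*\big(\eta+L^{-1/(2p)}\big).
\]
In particular, $M(z')$ and $M^*$ have moments bounded by $C_*$.

At least $T/2$ positions lie outside the blocks. If $x^\circ$ is the mean of their tokens, then Jensen's inequality gives $1/M_0(z')\le2Ze^{-\beta w\cdot x^\circ}$, which also has moments bounded by $C_*$. By \eqref{eq:psi} and H\"older's inequality,
\[
\|\Psi(M(z'))-\Psi(M^*)\|_{L^2}\le C_*\big(\eta+L^{-1/8}\big)
\]
for every head. Choose $\eta$ and $L$ so that the right side is at most $\sqrt\delta$, and average over the heads.
\end{proof}

\subsection{Proof of the Phase Transition (Theorem~\ref{thm:transition})}
\label{app:transition}

\begin{proof}[Proof for the rigid phase]
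Let $\cX$ be the union of the closed $\varepsilon$-balls around the clean tokens, and let $\cQ$ consist of the shared query. Then
\[
\varepsilon\sqrt{d-1}\le\gamma\le\varepsilon\sqrt d+\sqrt{2\log((n+1)T)}=(\varepsilon+o(1))\sqrt d .
\]
Under either hypothesis, $H/\min\{\gamma^2T,\gamma^3e^{\beta\gamma}\}\to\infty$. Theorem~\ref{thm:threshold}(i) gives $\Delta_H(T)=o(1)$, and \eqref{eq:order} allows $V=o(\sqrt H)$ for all perturbations at once. By Lemma~\ref{lem:stable}, the empirical kernel matrix of any perturbed family is within $C\varepsilon+o(1)$ of the clean limiting matrix. Lemma~\ref{lem:lazy} and the Lipschitz property of \eqref{eq:loo} give the claim.
\end{proof}

\begin{proof}[Proof for the malleable phase]
Regard each $g(z)$ as an element of the Hilbert space of square-integrable $\R^d$-valued functions of one head. Call a function \emph{admissible} if it is a linear combination of such elements, for deterministic inputs with the shared query, whose coefficients have total absolute value bounded as $d\to\infty$. Let $\bK^{\rm vo}_{ij}=\E[F(z_i)F(z_j)+a(z_i)\cdot a(z_j)]$ for $0\le i,j\le n$.

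\emph{Reduction.} Let $g_0^*,\dots,g_n^*$ be admissible, with Gram matrix $\Gamma$. Apply Theorem~\ref{thm:forge} to each $z_i$ with $u=g_i^*-g(z_i)$, leaving $z_i$ unchanged if $g_i^*=g(z_i)$. For each small fixed $\delta$, condition \eqref{eq:forgecond} holds for all large $d$. So $\delta$ may tend to zero slowly enough that \eqref{eq:forgecond} still holds and the constant $C$ of that theorem is $o(\sqrt H)$. Since $\log(HT)=o(H)$, the perturbed tokens have $V=o(\sqrt H)$.

In mean square over the heads, the new features are within $o(1)$ of $(F(z_i),a(z_i),g_i^*)$. These targets are independent across heads and have bounded fourth moments by \eqref{eq:moments}. By Chebyshev's inequality, the empirical kernel matrix of the perturbed inputs is
\[
\bK^{\rm vo}+\Gamma+o(1).
\]
Retraining is therefore described up to $o(1)$ by \eqref{eq:loo} with the kernel $\bK^{\rm vo}+\Gamma$.

\emph{Every bounded $\Gamma\succeq0$ is attainable.} The input with the two tokens $\pm\mathbf e_l$ has
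\[
g=\beta\operatorname{sech}^2(\beta\,w\cdot\mathbf e_l)\,(v\cdot\mathbf e_l)\,\mathbf e_l .
\]
For $l=1,\dots,n+1$, these functions are orthogonal, with a common positive norm that depends only on $\beta$. Normalizing them and using the rows of $\Gamma^{1/2}$ as coefficients realizes $\Gamma$.

If $\Gamma_{00}=\bK^{\rm qk}_{00}\ge c_0$, one can also arrange $g_0^*=g(z_0)$. Indeed, the span of these $n+1$ functions contains $n$ orthonormal functions orthogonal to $g(z_0)$. Place the normalized $g(z_0)$ before them, and use the rows of a lower triangular Cholesky factor of $\Gamma$ as coefficients.

\emph{Part (a).} Let the training block of $\Gamma$ be $R\bI$ for a large constant $R$. This fixes $\bP$ and $\alpha$. Since $\bK^{\rm vo}$ is bounded, $\alpha=y/R+O(R^{-2})$, so $|\alpha_i|\ge1/(2R)$. Put $b_i=\bP_{ii}D_i^*/\alpha_i$, and set
\[
\Gamma_{0i}=(\bP^{-1}b)_i-\bK^{\rm vo}_{0i},\qquad \Gamma_{00}=R^{-1}\sum_{i\ge1}\Gamma_{0i}^2 .
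\]
Then $\Gamma$ is bounded and positive semidefinite, and \eqref{eq:loo} gives $D=D^*$.

\emph{Part (b).} For $\sigma\in\{\pm1\}^n$ and $1\le i,j\le n$, take
\[
\Gamma_{00}=\bK^{\rm qk}_{00},\qquad \Gamma_{0i}=R\,y_0y_i\sigma_i,\qquad \Gamma_{ij}=R^3\,\mathbf 1\{i=j\}.
\]
This matrix is positive semidefinite for $R\ge n/c_0$, and it can be realized without changing $z_0$. In \eqref{eq:loo},
\[
\alpha_i/\bP_{ii}=y_i+O(R^{-3}),\qquad b_i=R^{-2}\big(y_0y_i\sigma_i+O(R^{-1})\big).
\]
Hence $I_i=R^{-2}(\sigma_i+O(R^{-1}))$. For a large constant $R$, this has sign $\sigma_i$ and is bounded away from zero. A union bound covers all $2^n$ patterns.

\emph{Part (c).} Keep $g_i^*=g(z_i)$ for $i\ge1$, so that $\bP=(\bK_\infty+\lambda\bI)^{-1}$ and $\alpha=\alpha^\infty$. Take $g_0^*=g(z_0)+\sum_{l=1}^nc_l\,g(z_l)$. This adds $\sum_l\bK^{\rm qk}_{il}c_l$ to $k_i$. The training block of $\bK^{\rm qk}$ has a bounded inverse, so every bounded vector $b$ arises from bounded coefficients $c_l$. The choice $b_i=\bP_{ii}D_i^*/\alpha_i$ gives $D=D^*$.

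For the second claim, let $f_\infty$ be the clean prediction of the limiting kernel, which is within $o(1)$ of $\hat f(z_0)$. Take $b=y_jf_\infty\mathbf e_j$. Then $b\cdot y=f_\infty$ and $D_i=0$ for $i\ne j$. Since $\bP_{jj}\le1/\lambda$, also $|D_j|\ge c_0\lambda|f_\infty|$.

\emph{Part (d).} Take $g_0^*=g(z_0)$ and $g_i^*=g(z_{\phi(i)})$ for $i\ge1$. When only the $W_h$ are trained, row $i$ of $\bJ$ is $H^{-1/2}(o_hg_h(z_i)q^\top)_{h\le H}$. So row $i$ of the perturbed Jacobian is within $o(1)$ of row $\phi(i)$ of the clean one. The map $\bJ\mapsto\bJ^\top(\bJ\bJ^\top+\lambda\bI)^{-1}y$ is Lipschitz on bounded sets, and it is invariant under label-preserving permutations of the rows. By Lemma~\ref{lem:lazy}, the trained parameter changes by $o(1)$. For the same reason, training without the perturbed example $i$ agrees up to $o(1)$ with training without the clean example $\phi(i)$. The test input is unchanged, so example $i$ has influence $I_{\phi(i)}+o(1)$.
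\end{proof}

\end{document}
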